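\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\hb}{\hat\beta}

\begin{document}

\title{Penalized spline quantile estimators at the edge of the support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When regression errors are bounded below, the conditional $\tau$-quantile approaches a frontier as $\tau\to0$. We study the penalized spline quantile estimator in this limit, with an $m$th difference penalty whose weight is proportional to $\tau$. The estimator converges to the solution of an obstacle problem. For a small constant of proportionality, this solution equals the frontier outside two thin boundary layers. Away from these layers, a single choice of the tuning parameters gives the rate $n^{-2m/(2m\alpha+1)}$ for every tail index $\alpha$ of the errors, with no logarithmic loss. We also find the asymptotic distribution. It is that of a stationary random monospline whose knots are selected from a Poisson process.
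\end{abstract}

\section{Introduction}

Quantile regression, introduced by Koenker and Bassett (1978), describes how the $\tau$-quantile of a response depends on a covariate. A convenient nonparametric version combines the check loss with the $B$-splines and difference penalty of Eilers and Marx (1996). Yoshida (2012) studied the normal approximation to this estimator for fixed $\tau$. In his simulations with normal and Cauchy errors, the estimator is much worse at $\tau=0.01$ than at the median. With exponential errors it improves steadily as $\tau$ is lowered. We ask where this improvement ends, and what the estimator turns into as $\tau\to0$. The target is then the lower boundary of the support, which we call the frontier.

Several lines of earlier work bear on this question. For linear models, Knight (2001) and Chernozhukov (2005) obtained Poisson limits for extreme regression quantiles. Yoshida (2019) treated penalized splines at intermediate levels under heavy tails, and reached extreme levels by extrapolation. Suppose that a frontier has smoothness $\gamma$ and that the error distribution function behaves like $y^\alpha$ at zero. For $\alpha<2$ the optimal rate is then $n^{-\gamma/(\gamma\alpha+1)}$. Local polynomial envelopes attain it with a bandwidth that depends on $\alpha$; see Hall et al.\ (1998), Hall and Van Keilegom (2009) and, for uniform rates, Drees et al.\ (2019). Jirak et al.\ (2014) adapted to both $\alpha$ and $\gamma$ by combining tail index estimation with Lepski's method, under a second order tail condition. Some estimators need no bandwidth: the convex hull (Gijbels et al.\ (1999)), the rolling ball (Hall et al.\ (2002)) and the H\"older envelope (Rei{\ss} and Selk (2017)). These exploit at most two derivatives. Daouia et al.\ (2016) gave rates for spline envelopes, but we know of no limit distribution for a spline estimator of a frontier with a growing number of knots.

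We take the smoothing parameter proportional to $\tau$, with a normalized ratio $\theta$ that need not tend to zero. For least squares, a penalty of this size would in general make the estimator inconsistent. Here the estimator converges to the solution of an obstacle problem, which agrees exactly with the frontier on most of the interval when $\theta$ is small. On that set the estimator finds the right bandwidth by itself. It attains the rate for smoothness $2m$, for any $m$, without using or estimating any feature of the error distribution. We derive its limit process, and we locate the level $\tau$ below which the rate stops improving. The main difficulty is that for $m\ge2$ there is no maximum principle, so the estimator is not a local geometric function of the data. In particular, we must show that errors of order one near the endpoints have no effect on the much smaller errors in the interior.

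Section 2 sets up the estimator and Section 3 states the results. Section 4 applies them to the exponential model just mentioned, and Section 5 lists what remains open. The proofs are in the Appendix.

\section{Penalized spline estimator near a frontier}

Let $(X_i,Y_i)$, $i\ge1$, be independent and identically distributed, with
\[
Y_i=\eta(X_i)+\varepsilon_i,\qquad \varepsilon_i\ge0,\qquad F(y|x)=P(\varepsilon_i\le y\,|\,X_i=x).
\]
The conditional $\tau$-quantile is $\eta_\tau(x)=\eta(x)+F^{-1}(\tau|x)$. Fix integers $p,m\ge1$. Let $B_k$, $k=-p+1,\dots,K$, be the $B$-splines of degree $p$ with knots $t_k=k/K$, where $B_k$ is supported on $[t_{k-1},t_{k+p}]$. Write $s_b=\sum_kb_kB_k$. The estimator is $\hat\eta_\tau=s_{\hat b}$, where $\hat b$ minimizes
\begin{equation}\label{orig}
\sum_{i=1}^n\rho_\tau(Y_i-s_b(X_i))+\frac{\lambda}{2}\,b^TD_m^TD_mb .
\end{equation}
Here $\rho_\tau(u)=\tau u+(-u)_+$ is the check function and $D_m$ is the $m$th difference matrix.

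We parametrize the penalty by
\[
\lambda=n\tau K^{2m-1}\theta_n,\qquad\theta_n>0 .
\]
Put $\nabla b_k=K(b_k-b_{k-1})$ and $J(b)=K^{-1}\sum_k(\nabla^mb_k)^2$, the discrete version of $\int_0^1(s_b^{(m)})^2$. Let $\Pn$ be the empirical distribution of $X_1,\dots,X_n$. Dividing (\ref{orig}) by $n\tau$ and dropping a constant gives
\begin{equation}\label{crit}
M_n(b)=\frac{\theta_n}{2}J(b)-\Pn s_b+\frac1{n\tau}\sum_{i=1}^n(s_b(X_i)-Y_i)_+ .
\end{equation}
We also allow $\tau=0$. The last term then stands for the constraints $s_b(X_i)\le Y_i$. The function $M_n$ is convex, piecewise linear-quadratic and bounded below, so it attains its minimum. Our results hold for any measurable choice of minimizer.

For $m=2$, (\ref{crit}) is the energy of an elastic beam of stiffness $\theta_n$ pressed upward against the data. Each observation can push back with a force of at most $1/(n\tau)$.

\section{Asymptotic theory}

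We let $\tau=\tau_n$ and $K=K_n$ depend on $n$, and put $r=\min(p+1,2m)$. The following conditions are in force throughout.

\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item $X_i$ has a continuous positive density $q$ on $[0,1]$.
\item $\eta\in C^{2m}[0,1]$.
\item $\inf_xF(y|x)>0$ for every $y>0$.
\item $\tau_n\to0$, $K_n\to\infty$ and $\theta_n\to\theta\in[0,\infty)$.
\end{enumerate}

For $\theta>0$, consider the obstacle problem
\begin{equation}\label{obst}
\text{minimize}\quad\frac\theta2\int_0^1(g^{(m)})^2-\int_0^1qg\quad\text{over }g\in H^m[0,1]\text{ with }g\le\eta,
\end{equation}
where $H^m$ is the Sobolev space. Denote its solution by $g_\theta$, and define
\[
w(x)=q(x)-(-1)^m\theta\,\eta^{(2m)}(x),\qquad
\Cs_\theta=\{x\in(0,1):\ g_\theta=\eta\text{ near }x,\ w(x)>0\}.
\]
For $\theta=0$ we put $w=q$ and $\Cs_0=(0,1)$. The first result says where the estimator is consistent.

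\begin{proposition}\label{macro}
Let $\theta>0$.
\begin{enumerate}
\item[(a)] Problem (\ref{obst}) has a unique solution, and $\sup_{[0,1]}|\hat\eta_\tau-g_\theta|\to0$ almost surely.
\item[(b)] There is a constant $C$ such that $[C\theta^{1/m},1-C\theta^{1/m}]\subset\Cs_\theta$ for all small $\theta$.
\item[(c)] The function $g_\theta$ does not coincide with $\eta$ on any open interval where $w<0$. If $m\ge2$ and $\eta^{(m)}(0)\ne0$, it does not coincide with $\eta$ on any neighborhood of $0$.
\end{enumerate}
\end{proposition}

On $\Cs_\theta$ we obtain a rate for an arbitrary error distribution. For a set $N$, write $F_N(y)=\inf_{x\in N}F(y|x)$. The sequences $a_n$ and $h_n$ below play no part in the construction of the estimator.

\begin{theorem}\label{rate}
(a) Let $x_0\in\Cs_\theta$ and let $N$ be a neighborhood of $x_0$. Let $a_n\to0$ and $h_n=(\theta_na_n)^{1/(2m)}$ satisfy, for large $n$,
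\begin{equation}\label{adm}
nh_nF_N(a_n)\ge1,\qquad \tau_n\le\frac{q(x_0)}{4w(x_0)}F_N(a_n),\qquad K_n\ge\max(h_n^{-1},a_n^{-1/r}).
\end{equation}
Then $\hat\eta_\tau(x_0)-\eta(x_0)=O_P(a_n)$.

(b) Let $N$ be a neighborhood of a compact set $S\subset\Cs_\theta$. Suppose that for large $n$, (\ref{adm}) holds at all $x_0\in S$ and $nh_nF_N(a_n)\ge\log n$. Then $\sup_S|\hat\eta_\tau-\eta|=O_P(a_n)$.
\end{theorem}

The estimator also adapts to a tail index that changes with $x$.

\begin{corollary}\label{vary}
Let $\theta>0$ and $x_0\in\Cs_\theta$. Suppose that $F(y|x)\ge cy^{\alpha(x)}$ for $0<y\le1$, where $c>0$ and $\alpha(\cdot)$ is positive and H\"older continuous. Put $\alpha_0=\alpha(x_0)$ and $\delta_n=n^{-2m/(2m\alpha_0+1)}$. If $\tau_n=O(\delta_n^{\alpha_0})$ and $K_n^{-r}=O(\delta_n)$, then $\hat\eta_\tau(x_0)-\eta(x_0)=O_P(\delta_n)$.
\end{corollary}

Next we describe the limit process. Let $\alpha>0$ and $\kappa\in[0,\infty)$. Let $\Pi=\{(\xi_j,y_j)\}$ be a Poisson process on $\R\times(0,\infty)$ with intensity $\alpha y^{\alpha-1}\,dt\,dy$. We look for $U\in H^m_{\rm loc}(\R)$ and finite numbers $f_j\in[0,1/\kappa]$ such that
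\begin{equation}\label{EL}
(-1)^mU^{(2m)}=1-\sum_jf_j\delta_{\xi_j},\qquad
f_j=\begin{cases}0&\text{if }U(\xi_j)<y_j,\\ 1/\kappa&\text{if }U(\xi_j)>y_j,\end{cases}
\end{equation}
in the sense of distributions, and
\begin{equation}\label{growth}
\int_{-R}^R\{|U|+(U^{(m)})^2\}=O(R^{5/4})\qquad(R\to\infty).
\end{equation}
For $\kappa=0$ we read $1/\kappa=\infty$, so that $U(\xi_j)\le y_j$ for all $j$. We call $f_j$ the force at the $j$th point.

\begin{proposition}\label{mono}
Almost surely, (\ref{EL})--(\ref{growth}) has exactly one solution $U=U_{\alpha,\kappa}$. This process is stationary, and $U(0)$ is nondegenerate with finite moments of all orders. If $\kappa=0$, then
\begin{equation}\label{mean}
E[U(0)]=(1+m\alpha)\,E\int_0^1(U^{(m)})^2>0 .
\end{equation}
\end{proposition}

Our main result covers the whole passage from intermediate quantile levels to $\tau=0$.

\begin{theorem}\label{limit}
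Let $x_0\in\Cs_\theta$, $q_0=q(x_0)$ and $w_0=w(x_0)$. Suppose that for some $\alpha>0$ and every $y>0$,
\begin{equation}\label{RV}
F(uy|x)/F(u|x_0)\to y^\alpha\qquad\text{as }u\downarrow0\text{ and }x\to x_0\text{ jointly}.
\end{equation}
Let $a_n\to0$ and $h_n$ satisfy
\[
\theta_na_n=w_0h_n^{2m},\qquad nq_0h_nF(a_n|x_0)\to1 .
\]
Assume that $K_nh_n\to\infty$, $K_n^ra_n\to\infty$ and $\kappa_n:=n\tau_nw_0h_n\to\kappa\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\kappa<\infty$, then, in the topology of locally uniform convergence in $t\in\R$,
\[
\frac{\hat\eta_\tau(x_0+h_nt)-\eta(x_0+h_nt)}{a_n}\stackrel{D}{\longrightarrow}U_{\alpha,\kappa}(t).
\]
\item[(b)] If $\kappa=\infty$, then
\[
\frac{\hat\eta_\tau(x_0)-\eta(x_0)}{\eta_\tau(x_0)-\eta(x_0)}\stackrel{P}{\longrightarrow}\Big(\frac{w_0}{q_0}\Big)^{1/\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If $F(y|x_0)\sim cy^\alpha$, the scale in Theorem \ref{limit} is
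\[
a_n=\left\{\frac{w_0}{\theta_n(nq_0c)^{2m}}\right\}^{1/(2m\alpha+1)}.
\]
Let $p+1\ge2m$, as for cubic splines with second differences. The single choice $\tau_n=1/n$, $K_n=n$, $\theta_n=\theta$ then gives the exact rate $n^{-2m/(2m\alpha+1)}$ and the limit $U_{\alpha,0}$ on $\Cs_\theta$, for every $\alpha>0$. If $\alpha>1/(2m)$, then $K_n\asymp\sqrt n$ is enough. When $F(y|x)\ge cy^\alpha$ for small $y$ and all $x$, Theorem \ref{rate}(b) gives the uniform rate $(\log n/n)^{2m/(2m\alpha+1)}$ with the same tuning. Drees et al.\ (2019) obtain this uniform rate with a bandwidth chosen for the purpose.
\end{remark}

\begin{remark}
How small $\theta$ must be depends on $\eta$ and $q$. Letting $\theta_n\to0$ removes this dependence, since $\Cs_0=(0,1)$. The price is the factor $\theta_n^{-1/(2m\alpha+1)}$ in the rate, which may grow arbitrarily slowly.
\end{remark}

\begin{remark}
For fixed $\tau$, the penalty adds a bias term to a normal limit. In Theorem \ref{limit}(a) with $\kappa=0$, the derivative $\eta^{(2m)}$ only changes the scale, through $w_0$. The law of the limit depends on $m$ and $\alpha$ alone, and by (\ref{mean}) its mean points into the support. In part (b) the penalty changes the quantile level: the curve fitted at level $\tau$ estimates the quantile of level $\tau w_0/q_0$.
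\end{remark}

\begin{remark}
By (\ref{EL}), $U$ is a monospline, that is, $(-1)^mt^{2m}/(2m)!$ plus a spline of degree $2m-1$. Its knots are those $\xi_j$ that carry a force. If $\Pi$ is replaced by the lattice $\mathbb Z\times\{0\}$ and $\kappa=0$, a solution is the periodic extension of $(-1)^m\{{\rm Br}_{2m}(t)-{\rm Br}_{2m}(0)\}/(2m)!$, where ${\rm Br}_{2m}$ is the Bernoulli polynomial. Thus $U$ is a version with random knots of the Bernoulli model bias in Yoshida (2012). For $m=1$ and $\kappa=0$, $U(t)+t^2/2$ is the greatest convex minorant of the points $(\xi_j,y_j+\xi_j^2/2)$. This is the familiar local limit of convex hull estimators; compare Gijbels et al.\ (1999).
\end{remark}

\section{Example}

We evaluate the formulas in the exponential model of Yoshida (2012); no new simulation is reported. Here $q=1$, $\eta(x)=\sin(2\pi x)$, the errors are exponential with mean $2$, and $(p,m)=(3,2)$. For fixed $\theta>0$,
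\[
w(x)=1-(2\pi)^4\theta\sin(2\pi x).
\]
If $\theta>(2\pi)^{-4}$, Proposition \ref{macro} shows that the estimator is inconsistent on a dense open subset of a neighborhood of the peak $x=1/4$. For small $\theta$ it is consistent outside boundary layers of width $O(\sqrt\theta)$.

Let $x_0\in\Cs_\theta$ and $K_n/n^{1/5}\to\infty$. Theorem \ref{limit} applies with $\alpha=1$ and
\[
a_n=\Big(\frac{16w_0}{\theta n^4}\Big)^{1/5},\qquad h_n=\Big(\frac{2\theta}{w_0n}\Big)^{1/5},\qquad\kappa_n=\tau_n(2\theta w_0^4n^4)^{1/5}.
\]
While $\tau_nn^{4/5}\to\infty$, we have $\hat\eta_\tau(x_0)-\eta_\tau(x_0)=2\tau_n\{w_0-1+o_P(1)\}$, so the error shrinks with $\tau_n$. Once $\kappa_n\to\kappa<\infty$,
\[
a_n^{-1}\{\hat\eta_\tau(x_0)-\eta_\tau(x_0)\}\stackrel{D}{\longrightarrow}U_{1,\kappa}(0)-\kappa/w_0 .
\]
The rate therefore stops improving at $\tau\asymp n^{-4/5}$, where the error is of exact order $n^{-4/5}$. The corresponding order for cubic splines at a fixed level is $n^{-4/9}$.

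\section{Discussion}

With a penalty proportional to $\tau$, the penalized spline quantile estimator becomes a frontier estimator that adapts to the error distribution and has a Poisson monospline limit. It does not adapt to smoothness below $2m$, which the procedure of Jirak et al.\ (2014) does. Our rates also exclude the endpoints, and Proposition \ref{macro}(c) shows that this is unavoidable for fixed $\theta$. A penalty whose weight decreases near the endpoints might remove the boundary layers.

Two questions about the limit remain. We have no closed form for the law of $U(0)$ when $m\ge2$. Also, when $K_nh_n$ stays bounded we have a rate but no limit law. In that case the fixed knots should interact with the random ones.

\section*{Appendix}

Some of the ideas below are borrowed. That a penalty of fixed size can recover a smooth target exactly is known in inverse problems (Burger and Osher (2004)). The polynomial argument in Lemma \ref{coer} is related to Theorem 3.1 of Jirak et al.\ (2014). Lemmas \ref{cut} and \ref{iter} are in the spirit of the energy method of Bernis (1984) and of large-scale regularity in stochastic homogenization (Armstrong and Smart (2016)). The uniqueness proof uses insertion of a point, as is customary in percolation.

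The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is always taken large. For a coefficient vector $\beta$ and an interval $I$, put
\[
\|\beta\|_I=\frac1K\sum_{t_k\in I}|\beta_k|,\qquad J_I(\beta)=\frac1K\sum_{t_k\in I}(\nabla^m\beta_k)^2,\qquad\En_I(\beta)=\|\beta\|_I+J_I(\beta),
\]
omitting differences that are undefined. The value $s_\beta(x)$ is a convex combination of the $\beta_k$ with $|t_k-x|\le p/K$. We call these indices active at $x$.

\begin{lemma}\label{sob}
Let $I\subset[t_{-p+1},1]$ have length $\ell$, with $K\ell$ larger than a constant depending on $m$. There is a polynomial $Q$ of degree less than $m$ with $|\beta_k-Q(t_k)|\le C\ell^{m-1/2}J_I(\beta)^{1/2}$ for $t_k\in I$. Moreover, for $0\le j<m$ and $t_{k-j},t_k\in I$,
\[
\ell^j|\nabla^j\beta_k|\le C\{\ell^{-1}\|\beta\|_I+\ell^{m-1/2}J_I(\beta)^{1/2}\}.
\]
The same bounds hold for functions in $H^m(I)$, with derivatives and integrals in place of differences and sums. The constants depend only on $m$.
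\end{lemma}

\begin{proof}
Let $Q$ interpolate the first $m$ values of $\beta$ in $I$. Summing the $m$th differences $m-j$ times and using the Cauchy--Schwarz inequality gives $|\nabla^j(\beta-Q)_k|\le C\ell^{m-j-1/2}J_I(\beta)^{1/2}$. Equivalence of norms on polynomials gives $\ell^j\sup_I|Q^{(j)}|\le C\ell^{-1}\|Q\|_I$. The two bounds together prove the claim. For functions, take a Taylor polynomial.
\end{proof}

Lemma \ref{sob} gives compactness. If $K\to\infty$ and $\En_I(\beta)$ is bounded on a fixed interval, then the coefficients and the splines $s_\beta$ are uniformly bounded and uniformly H\"older of order $1/2$ there. Along a subsequence they converge uniformly to some $v$. Summation by parts shows that $v\in H^m$ and that the step functions $\nabla^m\beta$ converge weakly in $L^2$ to $v^{(m)}$. In particular, $\int_I\{|v|+(v^{(m)})^2\}\le\liminf\En_I(\beta)$.

We center the problem at a spline that lies below $\eta$. Extend $\eta$ to a $C^{2m}$ function on $\R$. There are weights $c_0,\dots,c_p$, depending only on $p$ and summing to one, such that the coefficients $\sum_jc_jg(t_{k+j})$ reproduce every polynomial $g$ of degree at most $p$. Put $b_k^*=\sum_jc_j\eta(t_{k+j})-C'K^{-r}$ with $C'$ large. By Taylor's theorem, uniformly in $x$ and $k$,
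\[
0\le\eta(x)-s_{b^*}(x)\le CK^{-r},\qquad\nabla^jb^*_k=\eta^{(j)}(t_k)+o(1)\quad(j=m,2m).
\]
Hence $e_i=Y_i-s_{b^*}(X_i)$ lies in $[\varepsilon_i,\varepsilon_i+CK^{-r}]$. The vector $\hb=\theta_n(\hat b-b^*)$ minimizes
\[
\Psi(\beta)=\theta_n\{M_n(b^*+\beta/\theta_n)-M_n(b^*)\}=\tfrac12J(\beta)-\Lambda(\beta)+W(\beta),
\]
where, with $J(\cdot,\cdot)$ the bilinear form of $J$,
\[
\Lambda(\beta)=\Pn s_\beta-\theta_nJ(b^*,\beta),\qquad W(\beta)=\frac1{n\tau}\sum_i(s_\beta(X_i)-\theta_ne_i)_+ .
\]
Note that $\Psi(\hb)\le\Psi(0)=0$. If $\beta$ vanishes near both endpoints, summation by parts gives
\begin{equation}\label{parts}
\Lambda(\beta)=\Pn s_\beta-\frac1K\sum_kd_k\beta_k,\qquad d_k=(-1)^m\theta_n\nabla^{2m}b^*_{k+m}=(q-w)(t_k)+o(1).
\end{equation}

\begin{lemma}\label{gamma}
The functional $G(v)=\frac12\int(v^{(m)})^2+\theta\int\eta^{(m)}v^{(m)}-\int qv$ has a unique minimizer $v_\theta$ among nonpositive $v\in H^m[0,1]$. Almost surely, $s_{\hb}\to v_\theta$ uniformly, and $\En_I(\hb)\to\int_I\{|v_\theta|+(v_\theta^{(m)})^2\}$ for every interval $I\subset[0,1]$.
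\end{lemma}

Clearly $v_0=0$. For $\theta>0$, the substitution $g=\eta+v/\theta$ shows that $g_\theta=\eta+v_\theta/\theta$.

\begin{proof}
Two minimizers differ by a polynomial $Q$ of degree less than $m$. Suppose that $Q\neq0$, and let $\bar v$ be their average, which is also a minimizer. At a zero of $\bar v$ both minimizers vanish, so $Q$ vanishes. For $m=1$ this means that $\bar v$ has no zeros. For $m\ge2$ both minimizers are $C^1$, so each interior zero of $\bar v$ is a double zero of $Q$. In either case $Q$ has a divisor $Q_1$ that is nonnegative on $[0,1]$ and vanishes at all zeros of $\bar v$. Choose $\delta>0$ with $\int q(Q_1-\delta)>0$. For small $u>0$, the function $\bar v+u(Q_1-\delta)$ is nonpositive and has a smaller value of $G$. This contradiction proves uniqueness.

Almost surely, $\Pn$ converges weakly to $q(x)dx$, and $n^{-1}\sum_iI(\varepsilon_i\le a)\delta_{X_i}$ converges weakly to $F(a|x)q(x)dx$ for all rational $a>0$. We work on this event. The convergence is uniform over bounded equicontinuous families of functions.

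Put $v_n=s_{\hb}$ and $A_n=\max_k|\hb_k|+J(\hb)^{1/2}$. By Lemma \ref{sob}, the functions $v_n/A_n$ are uniformly H\"older, and $A_n\le C\{\int|v_n|+J(\hb)^{1/2}\}$. Since $\tau_n\to0$, for any fixed $A>0$ and rational $a>0$ we eventually have
\begin{equation}\label{wall}
W(\hb)\ge A\int q\,(v_n-2\theta_na)_+-o(A_n).
\end{equation}
With $A=2$ and $a=1$, this gives
\[
0\ge\Psi(\hb)\ge\tfrac14J(\hb)+\int q|v_n|-C-o(A_n).
\]
So $A_n$ is bounded, and hence so is $W(\hb)\le\Lambda(\hb)$. Let $v$ be the limit of $v_n$ along a subsequence. Letting $A\to\infty$ and then $a\to0$ in (\ref{wall}) shows that $v\le0$.

Let $g\in H^m$ be nonpositive, and extend it to the left of $0$ by its Taylor polynomial of degree $m-1$. Subtracting a constant $o(1)$ from the values $g(t_k)$ gives vectors $\beta\le0$ with $\Psi(\beta)\to G(g)$. Along the subsequence, therefore,
\[
G(v)\le\liminf\{\tfrac12J(\hb)-\Lambda(\hb)\}\le\limsup\{\tfrac12J(\hb)-\Lambda(\hb)\}\le G(g).
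\]
Thus $v$ is the minimizer. Taking $g=v$ gives $J(\hb)\to\int(v^{(m)})^2$, so $\nabla^m\hb$ converges strongly in $L^2$.
\end{proof}

We turn to the local analysis. Fix $x_0\in(0,1)$ with $w_0=w(x_0)>0$, and put $q_0=q(x_0)$ and $I_R=[x_0-R,x_0+R)$. The constants in the next three lemmas depend only on $m$, $p$, $\eta$ and upper and lower bounds for $q_0$ and $w_0$.

An integer $\nu\ge2$ will be fixed in Lemma \ref{coer}. Let $L\ge\max\{\nu^2,20(m+p)\}$ exceed the lower bound on $K\ell$ in Lemma \ref{sob}. Choose $r_0$ so small that $[x_0-2r_0,x_0+2r_0]\subset(0,1)$ and that, on this interval and for large $n$,
\[
|q/q_0-1|\le1/(2\nu),\qquad|d_k-(q_0-w_0)|\le1/\nu .
\]
For $R\le r_0$, call $(a,h)$ \emph{admissible at scale $R$} if $\theta_na=h^{2m}$ and (\ref{adm}) holds with $N=I_R$. Given such a pair, call a half-open interval $I\subset I_R$ \emph{good} if each of its $\nu$ equal parts $I'$ satisfies
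\[
\big|\Pn(I')-q_0|I'|\big|\le q_0|I'|/\nu,\qquad\#\{i:X_i\in I',\ \varepsilon_i\le a\}\ge\tfrac12nq_0F_{I_R}(a)|I'| .
\]
Chernoff's bound gives
\begin{equation}\label{bad}
P(I\text{ is not good})\le C\exp\{-cn|I|F_{I_R}(a)\}\le Ce^{-c|I|/h}.
\end{equation}
Let $W_I$ and $\Lambda_I$ be the parts of $W$ and of the sums in (\ref{parts}) that come from $X_i\in I$ and $t_k\in I$. Let $I^*$ be $I$ enlarged by $p/K$ on each side.

\begin{lemma}\label{coer}
The integer $\nu$ can be chosen so that, for every good interval $I$ of length $\ell\ge Lh$ and every $\beta$,
\[
W_I(\beta)-\Lambda_I(\beta)\ge c\|\beta\|_I-\tfrac18J_{I^*}(\beta)-C\ell^{2m+1}.
\]
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\nu$. Take $Q$ from Lemma \ref{sob} on $I^*$, and put $M=\sup_{I^*}|Q|$ and $\sigma=\ell^{m-1/2}J_{I^*}(\beta)^{1/2}$. Let $\bar Q$ be the step function that equals, on each part $I'$, the value of $Q$ at the midpoint of $I'$. We have $|Q'|\le CM/\ell$ and $K\ell\ge\nu^2$. Hence, on $I$, both $|s_\beta(x)-\bar Q(x)|$ and $|\beta_k-\bar Q(t_k)|$ are at most $C(\sigma+M/\nu)$. Each $I'$ contains $K|I'|+O(1)$ knots. The first condition of goodness and the choice of $r_0$ therefore give
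\[
\Lambda_I(\beta)\le w_0\int_I\bar Q+C\ell(\sigma+M/\nu).
\]
If $\varepsilon_i\le a$, then $\theta_ne_i\le C\theta_na\le C\ell^{2m}$. By the second condition of goodness and (\ref{adm}), these observations have total weight at least $2w_0|I'|$ in $W_{I'}$. Thus, also when $\tau=0$,
\[
W_I(\beta)\ge2w_0\int_I\bar Q_+-C\ell(\sigma+M/\nu+\ell^{2m}).
\]
Now subtract, and use $\int_I|\bar Q|\ge(c-C/\nu)\ell M$. For large $\nu$ this gives
\[
W_I(\beta)-\Lambda_I(\beta)\ge c\ell M-C\ell\sigma-C\ell^{2m+1}.
\]
Finally, $\|\beta\|_I\le C\ell(M+\sigma)$, and any fixed multiple of $\ell\sigma$ is at most $\frac18J_{I^*}(\beta)+C\ell^{2m+1}$.
\end{proof}

Let $R\ge8Lh$. Bisect $I_R$ repeatedly, leaving an interval undivided if its length is less than $2Lh$ or if one of its halves is not good. All intervals of the resulting partition have length at least $Lh$. Let $S_R=\sum|I|^{2m+1}$, the sum being over this partition. By Minkowski's inequality and (\ref{bad}), for every $k\ge1$,
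\begin{equation}\label{SR}
(E S_R^k)^{1/k}\le2R(2Lh)^{2m}+C\sum_{\ell}\frac R\ell\,\ell^{2m+1}e^{-c\ell/(kh)}\le C_kRh^{2m},
\end{equation}
where $\ell$ runs over the lengths $2^{-j}R\ge Lh$. If $I_R$ is good, then so is every interval of the partition. Each knot belongs to at most two of the enlarged intervals. Summing Lemma \ref{coer} then gives
\begin{equation}\label{lower}
\Psi(\beta)\ge c\,\En_{I_R}(\beta)-CS_R\qquad\text{whenever }\beta_k=0\text{ for }|t_k-x_0|>3R/4 .
\end{equation}
The next lemma applies (\ref{lower}) to a truncation of $\hb$. Put $z(R)=\En_{I_R}(\hb)/R^{2m+1}$.

\begin{lemma}\label{cut}
Let $(a,h)$ be admissible at scale $R\in[8Lh,r_0]$. If $I_R$ is good and $z(R)\le8^{-2m}$, then
\[
z(R/2)\le C_1\{S_R/R^{2m+1}+z(R)^{1+1/(2m)}\}.
\]
\end{lemma}

\begin{proof}
Put $\ell=\max\{Lh,Rz(R)^{1/(2m)}\}\le R/8$. Then $\En_{I_R}(\hb)\le R\ell^{2m}$, and $\Pn(I_R)\le CR$ by goodness. The interval $[x_0+R/2,x_0+3R/4)$ contains at least $R/(8\ell)$ disjoint intervals of length $\ell$. One of them, $I_+$, therefore satisfies
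\[
\ell^{-2m}\En_{I_+}(\hb)+\Pn(I_+)\le C\ell .
\]
Choose $I_-$ to the left of $x_0$ in the same way. By Lemma \ref{sob}, $|\nabla^j\hb_k|\le C\ell^{2m-j}$ within $I_\pm$ for $j<m$. In particular, $M=\max_{t_k\in I_-\cup I_+}|\hb_k|\le C\ell^{2m}$.

Take smooth functions $\chi,\zeta$ with values in $[0,1]$ and $j$th derivatives bounded by $C\ell^{-j}$ for $j\le m$, as follows. The function $\chi$ rises from $0$ to $1$ across the middle fifth of $I_-$, falls to $0$ across the middle fifth of $I_+$, and is locally constant elsewhere. The function $\zeta$ equals $1$ on the middle halves of $I_\pm$ and vanishes outside their middle three quarters. Evaluate both at the knots and set
\[
\beta'=\chi\hb-M\zeta,\qquad\beta''=(1-\chi)\hb-M\zeta .
\]
We compare the three terms of $\Psi$ in turn.

Consider the indices active at $X_i$. If $\chi=1$ on all of them, then $\beta'\le\hb$ and $\beta''\le0$ there. If $\chi=0$ on all of them, the roles are reversed. Otherwise they all lie in a middle half, where $\beta'\le0$ and $\beta''\le0$. Since $B_k\ge0$ and $e_i\ge0$, it follows that $W(\beta')+W(\beta'')\le W(\hb)$.

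Next, $\Lambda(\beta')+\Lambda(\beta'')=\Lambda(\hb)-2M\Lambda(\zeta)$, and $|\Lambda(\zeta)|\le C\ell$ by (\ref{parts}) and the choice of $I_\pm$.

If $[t_{k-m},t_k]$ misses the middle three quarters of $I_\pm$, then one of $\nabla^m\beta'_k$ and $\nabla^m\beta''_k$ equals $\nabla^m\hb_k$ and the other is zero. Otherwise $[t_{k-m},t_k]$ lies in $I_-$ or $I_+$, and the discrete Leibniz rule bounds both in absolute value by $|\nabla^m\hb_k|+C\ell^m$. Hence $J(\beta')+J(\beta'')\le J(\hb)+C\ell^{2m+1}$.

Altogether, $\Psi(\beta')+\Psi(\beta'')\le\Psi(\hb)+C\ell^{2m+1}$. Since $\hb$ minimizes $\Psi$, we get $\Psi(\beta')\le C\ell^{2m+1}$. Also $\En_{I_{R/2}}(\beta')=\En_{I_{R/2}}(\hb)$. Applying (\ref{lower}) to $\beta'$ gives $\En_{I_{R/2}}(\hb)\le C(S_R+\ell^{2m+1})$. As $S_R\ge(Lh)^{2m+1}$, the lemma follows.
\end{proof}

\begin{lemma}\label{iter}
Let $(a,h)$ be admissible at scale $r_0$, with $h\to0$. There are constants $z_0,T_0>0$ and events $\Omega_T$, $T\ge T_0$, with $P(\Omega_T^c)\le C_kT^{-k}$ for every $k$, such that the following holds. On $\Omega_T\cap\{z(r_0)\le z_0\}$,
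\begin{equation}\label{local}
h^{-2m-1}\En_{I_{th}}(\hb)\le C(t^{5/4}+t^{2m+2}h/r_0)\qquad(T\le t\le r_0/h),
\end{equation}
and $\sup_{|x-x_0|\le h}|\hat\eta_\tau(x)-\eta(x)|\le C_Ta$ for large $n$.
\end{lemma}

\begin{proof}
Put $R_j=2^{-j}r_0$. Let $\Omega_T$ be the event that, for all $R_j\ge Th$, the interval $I_{R_j}$ is good and $S_{R_j}\le h^{2m+1}(R_j/h)^{5/4}$. The bound on $P(\Omega_T^c)$ follows from (\ref{bad}), (\ref{SR}) and Markov's inequality, summed over $j$.

Put $\gamma=2m-1/4$. Choose $z_0\le8^{-2m}$ with $C_1z_0^{1/(2m)}\le1/2$, and $T_0\ge8L$ with $C_1T_0^{-\gamma}\le z_0/2$. On $\Omega_T$, if $R_j\ge Th$ and $z(R_j)\le z_0$, Lemma \ref{cut} gives
\[
z(R_{j+1})\le\tfrac12z(R_j)+C_1(h/R_j)^\gamma\le z_0 .
\]
By induction, $z(R_j)\le2^{-j}z_0+2C_1(h/R_j)^\gamma$ for all $R_j\ge Th$. Choosing $R_j\in[th,2th)$ proves (\ref{local}). With $t=T$, Lemma \ref{sob} gives $|\hb_k|\le C_Th^{2m}=C_T\theta_na$ on $I_{Th}$. The last claim follows, since $\hat\eta_\tau-\eta=s_{\hb}/\theta_n+O(K^{-r})$.
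\end{proof}

\begin{lemma}\label{liou}
Let $Z\in H^m_{\rm loc}(\R)$ satisfy (\ref{growth}). Suppose that $(-1)^mZ^{(2m)}=-\mu$ for a signed Radon measure $\mu$ with $Z\,d\mu\ge0$. Then $Z$ is constant.
\end{lemma}

\begin{proof}
For smooth $\chi\ge0$ with compact support, $\int Z^{(m)}(\chi Z)^{(m)}=-\int\chi Z\,d\mu\le0$. Put $D(R)=\int_{-R}^R(Z^{(m)})^2$. Divide $\{R\le|t|\le2R\}$ into $k$ symmetric shells of width $\ell=R/k$. On one of them the integral of $(Z^{(m)})^2$ is at most $D(2R)/k$. Let $\chi$ fall from $1$ to $0$ across this shell. The Leibniz rule and Lemma \ref{sob} give
\[
D(R)\le C\sum_{j<m}\ell^{j-m}\int_{\rm shell}|Z^{(m)}Z^{(j)}|\le\frac CkD(2R)+C\ell^{-2m-1}\Big(\int_{-2R}^{2R}|Z|\Big)^2,
\]
with $C$ depending only on $m$. Fix $k\ge4C$. By (\ref{growth}), $D(R)\le\frac14D(2R)+O(R^{-1/2})$, and $4^{-j}D(2^jR)\to0$ as $j\to\infty$. Iteration gives $D(R)=O(R^{-1/2})$. Since $D$ is nondecreasing, it vanishes. So $Z$ is a polynomial, and (\ref{growth}) forces it to be constant.
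\end{proof}

\begin{proof}[Proof of Proposition \ref{macro}]
Part (a) follows from Lemma \ref{gamma}.

For (b), take $\theta$ so small that $q/2\le w\le2q$. Write $v=v_\theta$ and $\ell^{2m+1}=\int_0^1\{|v|+(v^{(m)})^2\}$. From $G(v)\le0$ we get $\ell^{2m+1}\le C\theta^2\le1$. Integrating the middle term of $G$ by parts and applying Lemma \ref{sob} on intervals of length $\ell$, we find
\[
\frac12\int(v^{(m)})^2+\int w|v|\le C\theta\max_{j<m}\sup|v^{(j)}|\le C\theta\ell^{m+1}.
\]
Hence $\ell\le C\theta^{1/m}$. The constant $z_0$ of Lemma \ref{iter} is uniform in $x_0$, $r_0$ and small $\theta$. We may therefore take $r_0=C'\theta^{1/m}$ with $\ell^{2m+1}<z_0r_0^{2m+1}$. For small $\theta$, this choice of $r_0$ is permitted at every $x_0\in(2r_0,1-2r_0)$, by uniform continuity of $q$ and $\eta^{(2m)}$.

The function $g_\theta$ does not depend on the errors or on $\tau_n$ and $K_n$. So apply Lemmas \ref{gamma} and \ref{iter} with $\varepsilon_i=0$, $\tau_n=0$, $\theta_n=\theta$, $h=n^{-1/2}$ and $K_n$ large enough for (\ref{adm}). They give $\hat\eta_\tau(x_0)\to\eta(x_0)$ in probability. By (a), $g_\theta(x_0)=\eta(x_0)$.

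For (c), suppose that $g_\theta=\eta$ on an interval. Every smooth $\varphi\le0$ supported there is a feasible direction in (\ref{obst}), so
\[
\theta\int\eta^{(m)}\varphi^{(m)}-\int q\varphi\ge0 .
\]
For interior support, the left side is $-\int w\varphi$, and thus $w\ge0$ on the interval. If the interval contains $0$, take $\varphi(x)=u^{m-1}\psi(x/u)$, with $\psi\le0$ smooth and compactly supported in $[0,\infty)$. Letting $u\to0$ gives $\eta^{(m)}(0)\psi^{(m-1)}(0)\le0$. For $m\ge2$ the second factor can have either sign, so $\eta^{(m)}(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Take $r_0$ so small that $I_{r_0}\subset N$ and $v_\theta=0$ on $I_{r_0}$. By Lemma \ref{gamma}, $z(r_0)\to0$ almost surely. Lemma \ref{iter} then gives (a).

For (b), cover $S$ by $O(1/h_n)=O(n)$ intervals of radius $h_n$ centered in $S$. The constants and $r_0$ can be taken the same for all centers, and $z(r_0)\to0$ uniformly over them. Each center involves $O(n)$ dyadic intervals of length at least $Lh_n$. By the first bound in (\ref{bad}), each fails to be good, at any of the $O(\log n)$ scales, with probability $O(n^{-cL}\log n)$. Here $c$ does not depend on $L$, so we may take $cL\ge3$. With probability tending to one, all these intervals are then good, and $S_R\le2R(2Lh_n)^{2m}$ at all scales and centers. In that case $\Omega_T$ holds at all centers for one fixed $T$, and Lemma \ref{iter} applies.
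\end{proof}

\begin{proof}[Proof of Corollary \ref{vary}]
Let $a=A\delta_n$ with $A$ a large constant, and $h=(\theta_na)^{1/(2m)}$. At scale $R\in[h,r_0]$ we use the pair
\[
a_R=a(R/h)^{1/8},\qquad h_R=h(R/h)^{1/(16m)}.
\]
We claim that $a_R^{\alpha(x)}\ge a^{\alpha_0}/2$ on $I_R$, if $r_0$ is small and $n$ is large. For $R\le\sqrt h$, H\"older continuity gives $a^{\alpha(x)-\alpha_0}\to1$ uniformly. For $R>\sqrt h$, the factor $(R/h)^{\alpha(x)/8}$ is at least $h^{-\alpha(x)/16}$. This outweighs $a^{\alpha(x)-\alpha_0}$ when $r_0$ is small, because $a\asymp h^{2m}$.

It follows that, for large $A$, the pair $(a_R,h_R)$ is admissible at scale $R$. Lemma \ref{cut} concerns one scale at a time, and its condition $R\ge8Lh_R$ holds when $R/h$ is large. The bounds (\ref{bad}) and (\ref{SR}) become
\[
P(I_R\text{ is not good})\le Ce^{-c(R/h)^{1/2}},\qquad(ES_R^k)^{1/k}\le C_kh^{2m+1}(R/h)^{9/8}.
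\]
Since $9/8<5/4$, we still have $P(\Omega_T^c)\le C_kT^{-k}$ for every $k$. The rest of the proofs of Lemma \ref{iter} and Theorem \ref{rate}(a) is unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mono} and Theorem \ref{limit}]
\emph{Step 1: uniqueness.} Almost surely the $\xi_j$ are distinct, bounded sets contain finitely many points of $\Pi$, and the heights $y_j$ with $\xi_j\in[0,1]$ are unbounded. Consider any configuration with these properties.

If $U$ and $V$ are solutions with forces $f_j$ and $f_j'$, then $(U-V)(\xi_j)(f_j-f_j')\ge0$ by (\ref{EL}). By Lemma \ref{liou}, $U-V$ is constant, and hence $f_j=f_j'$. So the solutions are exactly the functions $U+s$ for which
\[
U(\xi_j)+s\ge y_j\ \text{ when }f_j>0,\qquad U(\xi_j)+s\le y_j\ \text{ when }f_j<1/\kappa .
\]
Some force is positive, since a polynomial of degree $2m$ violates (\ref{growth}). Some force is zero, since the heights over $[0,1]$ are unbounded. The permitted values of $s$ thus form a compact interval. Let $\Delta(\Pi)$ be its length, with $\Delta=0$ if there is no solution.

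The function $\Delta$ is universally measurable, because the sets $\{\Delta>u\}$ are projections of Borel sets. It is also invariant under horizontal shifts. By ergodicity it equals a constant $\Delta_0$ almost surely. The Mecke equation (Last and Penrose (2017), Theorem 4.1) states that $E\sum_{\omega\in\Pi}g(\omega,\Pi)$ is the integral of $Eg(\omega,\Pi\cup\{\omega\})$ against the intensity. It follows that, almost surely, $\Delta(\Pi\cup\{\omega\})=\Delta_0$ for almost every $\omega$.

Suppose that $\Delta_0>0$, and let $U$ be the lowest solution. It is positive at any point with a positive force. Hence the open set
\[
\{(t,y):\max(U(t),0)<y<U(t)+\Delta_0\}
\]
is nonempty. Insert a point $\omega=(t,y)$ from this set, with $t$ different from all $\xi_j$. Then $U$ is still a solution, with zero force at $\omega$. By the description above, the solutions are now $U+s$ with $0\le s\le y-U(t)$. So $\Delta(\Pi\cup\{\omega\})<\Delta_0$, a contradiction. There is therefore at most one solution.

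\emph{Step 2: convergence for $\kappa<\infty$, and existence.} Write $a=a_n$ and $h=h_n$. By (\ref{RV}), $F(u|x)\ge F(u|x_0)/2$ for small $u$ and $x$ near $x_0$. Also $\tau_n/F(a|x_0)\to\kappa q_0/w_0$. Hence the pair $(Aa,(Aw_0)^{1/(2m)}h)$ is admissible at a small fixed scale $r_0$ when $A$ is a large constant. As before, $z(r_0)\to0$. Put
\[
U_n(t)=\frac{s_{\hb}(x_0+ht)}{w_0h^{2m}},\qquad\xi_{ni}=\frac{X_i-x_0}h,\qquad y_{ni}=\frac{e_i}a,\qquad E_n(j)=\frac{\En_{I_{jh}}(\hb)}{h^{2m+1}}.
\]
Since $K^{-r}=o(a)$, $U_n$ differs from the process in the theorem by $o(1)$. By (\ref{local}), each $E_n(j)$ is tight. In the variable $t$ the knot spacing $1/(Kh)$ tends to zero, so Lemma \ref{sob} shows that $U_n$ is tight. By (\ref{RV}) and the Poisson limit theorem for binomial processes, $\Pi_n=\{(\xi_{ni},y_{ni})\}$ converges in law to $\Pi$ on $\R\times[0,\infty)$.

The optimality conditions for $\hb$ provide finite numbers $f_{ni}\in[0,1/\kappa_n]$ such that
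\[
J(\hb,\beta)-\Lambda(\beta)+w_0h\sum_if_{ni}s_\beta(X_i)=0\qquad\text{for all }\beta .
\]
Here $f_{ni}=0$ if $U_n(\xi_{ni})<y_{ni}$, and $f_{ni}=1/\kappa_n$ if $U_n(\xi_{ni})>y_{ni}$. For $\tau_n=0$ these numbers are the multipliers of the linear constraints.

Take $\beta_k=\varphi((t_k-x_0)/h)$, with $\varphi$ smooth and compactly supported. Then $\varphi_n(t)=s_\beta(x_0+ht)$ tends uniformly to $\varphi$. Since $nh\to\infty$, (\ref{parts}) gives $\Lambda(\beta)/(w_0h)\to\int\varphi$ in probability. Summing $J(\hb,\beta)$ by parts, we obtain
\begin{equation}\label{weak}
\sum_if_{ni}\varphi_n(\xi_{ni})=\int\varphi-(-1)^m\int U_n\varphi^{(2m)}+o_P(1).
\end{equation}
Choosing $\varphi\ge0$ shows that $\mu_n=\sum_if_{ni}\delta_{\xi_{ni}}$ is tight in the vague topology.

By Skorokhod's theorem, along a subsequence of any given subsequence we may assume that $(U_n,\mu_n,\Pi_n,E_n)$ converges almost surely to some $(U,\mu,\Pi,E_\infty)$. By (\ref{weak}), $(-1)^mU^{(2m)}=1-\mu$. By (\ref{local}) and lower semicontinuity, for large $T$,
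\begin{equation}\label{tail}
P\Big(\int_{-j}^j\{|U|+(U^{(m)})^2\}\le Cj^{5/4}\text{ for all integers }j\ge T\Big)\ge1-C_kT^{-k}.
\end{equation}
Thus (\ref{growth}) holds almost surely.

Over a bounded interval, only points of bounded height carry a force. These points converge one by one to points of $\Pi$, which have distinct abscissae. Hence their forces converge, and the conditions on $f_{ni}$ pass to the limit. For $\kappa=0$, the inequality $U(\xi_j)>y_j$ is excluded because $\mu$ is locally finite. So $U$ solves (\ref{EL}). By Step 1 it is determined by $\Pi$, and its law does not depend on the subsequence. This proves Theorem \ref{limit}(a).

It also proves existence for all $\alpha$ and $\kappa$. Indeed, take $\eta=0$, $q=1$, $\theta_n=1$, $F(y|x)=y^\alpha$ on $[0,1]$, $\tau_n=\kappa/(nh_n)$ and $K_n$ large.

\emph{Step 3: the case $\kappa=\infty$.} Put $a'=(w_0/q_0)^{1/\alpha}F^{-1}(\tau_n|x_0)$, and define $h'$ by $\theta_na'=w_0h'^{2m}$. Then $a'\to0$, and regular variation gives $F(a'|x_0)\sim\tau_nw_0/q_0$. Thus $F(a'|x_0)/F(a_n|x_0)\sim\kappa_n\to\infty$. Consequently $a'\ge a_n$ and $h'\ge h_n$ eventually, and
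\[
\kappa_n'=n\tau_nw_0h'\sim nq_0h'F(a'|x_0)\to\infty .
\]
Repeat Step 2 with $(a',h',\kappa_n')$. Admissibility, tightness, (\ref{weak}) and (\ref{tail}) hold as before. This time the counting measure of $\Pi_n$, divided by $\kappa'_n$, converges in probability to $\alpha y^{\alpha-1}dt\,dy$. The conditions on the forces give $\mu=U_+^\alpha\,dt$, so
\[
(-1)^mU^{(2m)}=1-U_+^\alpha .
\]
Lemma \ref{liou} applies to $Z=U-1$. Hence $U$ is constant, and the equation gives $U=1$. This proves Theorem \ref{limit}(b).

\emph{Step 4: properties of the limit.} Stationarity follows from uniqueness. If $U(0)$ were degenerate, $U$ would be constant, which (\ref{EL}) forbids. By (\ref{tail}) and Lemma \ref{sob}, the variables $\int_0^1(U^{(m)})^2$ and $U^{(j)}(0)$, $j<m$, have moments of all orders.

Let $\kappa=0$ and $u>0$. The process $\{(u^\alpha\xi_j,y_j/u)\}$ has the same law as $\Pi$. Let $\tilde U$ be its solution, and put $V(t)=u\tilde U(u^\alpha t)$. Then $V(\xi_j)\le y_j$ for all $j$, so $Z=V-U$ is nonpositive wherever $f_j>0$. Let $\chi_R(t)=\chi(t/R)$, where $\chi\ge0$ is smooth, compactly supported and has integral one. Testing (\ref{EL}) with $\chi_RZ$ gives $\int U^{(m)}(\chi_RZ)^{(m)}\ge\int\chi_RZ$. By convexity and the Leibniz rule,
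\[
\int\chi_R\Big\{\tfrac12(V^{(m)})^2-V-\tfrac12(U^{(m)})^2+U\Big\}\ge-C\sum_{j<m}\int|\chi_R^{(m-j)}U^{(m)}Z^{(j)}| .
\]
The right side has bounded expectation as $R\to\infty$. Take expectations and divide by $R$. We conclude that
\[
u\mapsto\tfrac12u^{2+2m\alpha}\,E\int_0^1(U^{(m)})^2-u\,E[U(0)]
\]
is minimized at $u=1$. Differentiating gives the identity in (\ref{mean}). The common value is positive, because $U^{(m)}=0$ contradicts (\ref{EL}).
\end{proof}

\end{document}
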